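# Sharp stepsize conditions for convex minimization over split monotone variational inclusions in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suwannaprapa and Petrot proved that a viscosity algorithm with norm-free stepsizes minimizes $\frac12\|x\|^2-h(x)$ over the solutions of a split monotone variational inclusion when $\nabla h$ is a contraction. We study the limiting case in which $\nabla h$ is nonexpansive and a minimizer exists. For every nonincreasing viscosity sequence satisfying their control conditions, their algorithm can have a non-optimal weak cluster point, even when the iterates are bounded and the minimizer is unique. We then cap the stepsizes by a nondecreasing sequence. For subdifferential operators, all bounded runs are minimizing if and only if the caps are bounded and the viscosity sequence satisfies an explicit condition. For $\alpha_n=(n+1)^{-p}$, $0<p\le1$, this condition is $p<1$. For general monotone operators and a constant stepsize chosen from the operator norm, the exact range is $p<1/2$.

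**Keywords:** Split monotone variational inclusion, viscosity method, self-adaptive stepsize, hierarchical minimization, counterexample.

**2020 MSC:** 47J25, 47H05, 90C25.

## 1. Introduction

Many inverse problems impose one constraint on an unknown and another on its image under a bounded linear operator $L:H_1\to H_2$ between real Hilbert spaces. The basic model is the split feasibility problem (SFP) of Censor and Elfving [9]: given closed convex sets $C$ and $Q$, find $x\in C$ with $Lx\in Q$. Byrne's CQ algorithm [7] solves it with a stepsize that depends on $\|L\|$. López et al. [11] replaced this stepsize by a quotient computed from the current residual.

In 2011, Moudafi [14] extended the SFP to the split monotone variational inclusion
$$0\in(A_1+B_1)x,\qquad 0\in(A_2+B_2)Lx, \tag{1.1}$$
where $A_i$ is inverse strongly monotone and $B_i$ is maximal monotone. We write $\Gamma$ for its solution set and $T_i=J_\lambda^{B_i}(I-\lambda A_i)$. Moudafi's method uses a constant stepsize $\gamma<1/\|L\|^2$ and converges weakly.

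In 2018, Suwannaprapa and Petrot [18] combined the stepsize of [11] with the viscosity method [12]:
$$\begin{cases} r_n=(I-T_2)Lx_n,\quad u_n=x_n-\gamma_nL^*r_n,\\ x_{n+1}=\alpha_n\nabla h(u_n)+(1-\alpha_n)T_1u_n,\end{cases}\qquad \gamma_n=\rho_n\frac{\|r_n\|^2}{\|L^*r_n\|^2}. \tag{1.2}$$
If $\nabla h$ is a contraction, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, their sequence converges strongly to the solution of
$$\min_{x\in\Gamma}\ \varphi(x):=\tfrac12\|x\|^2-h(x). \tag{1.3}$$
They also assert that the stepsizes in (1.2) are bounded [18, Remark 3.3].

Problem (1.3) is still convex when $\nabla h$ is only nonexpansive. For related iterations in finite dimensions, strong convexity of the objective can be dropped; see Ogura and Yamada [15], Cabot [8] and Solodov [17]. In Hilbert spaces, the closest results known to us need extra information. Moudafi [13] assumes a condition of the form $\|x_{n+1}-x_n\|=o(\alpha_n)$ on the iterates. The penalty methods in [1, 5] use an error bound, or a summability condition tied to the geometry of the constraint. The sharp thresholds in [20] concern a different limit, in which the resolvent parameters vanish.

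In this paper, we ask how far (1.2) extends to nonexpansive $\nabla h$ without such hypotheses. Call a run *minimizing* if $\varphi(x_n)$ tends to the optimal value and every weak cluster point solves (1.3). For nonincreasing $\{\alpha_n\}$ as above and solvable (1.3), we prove the following.

1. No choice of $\{\alpha_n\}$ makes all bounded runs of (1.2) minimizing. Failure occurs for an SFP with a strictly convex quadratic $\varphi$. It persists under any nondecreasing cap on $\gamma_n$ that tends to infinity, however slowly (Theorem 3.6).
2. For subdifferential operators, a bounded cap repairs the algorithm exactly when $\{\alpha_n\}$ satisfies condition (iii) of Section 3 (Corollary 3.7). The repaired algorithm still needs no operator norm. The classical choice $\alpha_n=1/(n+1)$ violates (iii).
3. For general monotone operators, Moudafi's constant stepsize and $\alpha_n=(n+1)^{-p}$, all bounded runs are minimizing exactly when $p<1/2$ (Corollary 3.10).

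The boundedness asserted in [18, Remark 3.3] is false in general. This does no harm for contractions, but it is decisive in the limiting case.

## 2. Preliminaries

We write $a_+=\max\{a,0\}$. The symbols $P_C$, $N_C$ and $J_\lambda^B=(I+\lambda B)^{-1}$ denote the metric projection, the normal cone and the resolvent. A mapping $A$ is $\beta$-inverse strongly monotone ($\beta$-ism) if $\langle Ax-Ay,x-y\rangle\ge\beta\|Ax-Ay\|^2$ for all $x,y$. A mapping is $\theta$-averaged, $0<\theta<1$, if it equals $(1-\theta)I+\theta V$ with $V$ nonexpansive.

**Lemma 2.1** ([3]; see also [18, Section 2]).

(a) *$T$ is $\theta$-averaged if and only if $I-T$ is $\frac1{2\theta}$-ism, and if and only if*
$$\|Tx-Ty\|^2\le\|x-y\|^2-\tfrac{1-\theta}{\theta}\|(I-T)x-(I-T)y\|^2\quad\text{for all }x,y.$$

(b) *A composite of a $\theta_1$-averaged and a $\theta_2$-averaged mapping is $(\theta_1+\theta_2-\theta_1\theta_2)$-averaged.*

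(c) *If $A$ is $\beta$-ism, $B$ is maximal monotone and $0<\lambda<\beta$, then $J^B_\lambda(I-\lambda A)$ is $\frac34$-averaged, and its fixed points are the zeros of $A+B$.*

(d) *If $T$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.2** ([4, Lemma 2.3]). *In Lemma 2.1(c), let $A=\nabla f$ and $B=\partial g$, with $f$ convex and $g$ proper, lower semicontinuous and convex. Then $T=J_\lambda^B(I-\lambda A)$ satisfies*
$$\|Tx-y\|^2\le\|x-y\|^2+2\lambda\big((f+g)(y)-(f+g)(Tx)\big)\quad\text{for all }x,y.$$

Its proof uses only the descent lemma and subgradient inequalities, so it applies in any Hilbert space.

**Lemma 2.3** ([19]). *If $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $a_n\to0$.*

We also use Hoeffding's inequality [10]: a binomial variable $X$ with parameters $(k,\theta)$ satisfies $\mathbb P(X-\theta k\ge y)\le e^{-2y^2/k}$ for $y\ge0$.

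## 3. Main results

We work under the following assumptions.

- **(A1)** $A_i:H_i\to H_i$ is $\beta$-ism, $i=1,2$.
- **(A2)** $B_i:H_i\to2^{H_i}$ is maximal monotone, $i=1,2$.
- **(A3)** $0<\lambda<\beta$, as in the proofs of [18].
- **(A4)** $L:H_1\to H_2$ is bounded, linear and nonzero.
- **(A5)** $h$ is differentiable, $\nabla h$ is nonexpansive, and (1.3) has a nonempty solution set $S$, with optimal value $\varphi_*$.

Where stated, we add:

- **(A6)** $A_i=\nabla f_i$ and $B_i=\partial g_i$, with $f_i,g_i$ as in Lemma 2.2.

**Algorithm 3.1.** Let $\{\alpha_n\}\subset(0,1)$ be nonincreasing, with
$$\text{(i) }\ \alpha_n\to0,\qquad\qquad\text{(ii) }\ \sum_n\alpha_n=\infty .$$
Let $\rho_n\in[a,b]\subset(0,1)$, and let $\{c_n\}\subset(0,\infty]$ be nondecreasing. Given $x_1\in H_1$, define
$$r_n=(I-T_2)Lx_n,\quad u_n=x_n-\gamma_nL^*r_n,\quad v_n=T_1u_n,\quad x_{n+1}=\alpha_n\nabla h(u_n)+(1-\alpha_n)v_n,$$
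where
$$\gamma_n=\min\Big\{c_n,\ \rho_n\frac{\|r_n\|^2}{\|L^*r_n\|^2}\Big\}.$$
If $L^*r_n=0$, the stepsize has no effect, and we put $\gamma_n=\min\{c_1,1\}$.

**Remark 3.2.** The choice $c_n\equiv\infty$ gives (1.2). A constant stepsize $\gamma<1/\|L\|^2$ is obtained from $c_n\equiv\gamma$ and $\rho_n\equiv\gamma\|L\|^2$. In all cases,
$$\gamma_n\ge\min\{c_1,1,a/\|L\|^2\}>0,\qquad \gamma_n\|L^*r_n\|^2\le b\|r_n\|^2. \tag{3.1}$$

**Remark 3.3.** The stepsizes in (1.2) can be unbounded even for $h=0$. Take the SFP with $C=H_1=\mathbb R$, $Lx=(x,0)$, and $Q$ the unit disc centered at $(0,1)$. For $x_1\ne0$ and $R_n=\sqrt{1+x_n^2}$, we get
$$x_{n+1}=(1-\alpha_n)\Big(1-\frac{\rho_nR_n}{1+R_n}\Big)x_n,\qquad\gamma_n=\rho_n(1+x_n^{-2})\to\infty .$$
This does not affect the convergence theorem of [18], since (3.7) there follows directly from (3.4) there.

Put
$$d_n^2=\gamma_n\|r_n\|^2+\|u_n-v_n\|^2,\qquad E_n=(\varphi(v_n)-\varphi_*)_+,$$
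$$\Theta(x)=\|(I-T_1)x\|+\|(I-T_2)Lx\|+(\varphi(x)-\varphi_*)_+ .$$
The function $\Theta$ is Lipschitz on bounded sets. By (3.1), $\|x_n-v_n\|\le2d_n$ and $\|r_n\|=O(d_n)$.

**Lemma 3.4.** *Assume (A1)–(A5) and let $\bar x\in S$. Then*
$$\|u_n-\bar x\|\le\|x_n-\bar x\|,\qquad\|v_n-\bar x\|^2\le\|x_n-\bar x\|^2-\tfrac13d_n^2. \tag{3.2}$$
*If $B_1$ has bounded domain, the run is bounded. For every bounded run, the following hold.*

(a) *There is $K$ such that $\Theta(v_n)\le Kd_n+E_n$ and, for all $y\in\{\bar x,v_1,v_2,\dots\}$,*
$$\|x_{n+1}-y\|^2\le\|v_n-y\|^2+2\alpha_n(\varphi(y)-\varphi(v_n))+K\alpha_n(\alpha_n+d_n). \tag{3.3}$$

(b) *For each $\varepsilon>0$ there is $K_\varepsilon$ such that $\varphi(v_n)\ge\varphi_*-\varepsilon-K_\varepsilon d_n^2$ for all $n$.*

(c) *If $\Theta(x_n)\to0$, the run is minimizing.*

*Proof.* Since $I-T_2$ is $\frac23$-ism, (3.1) gives
$$\|u_n-\bar x\|^2\le\|x_n-\bar x\|^2-(\tfrac43-b)\gamma_n\|r_n\|^2.$$
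Applying Lemma 2.1(a) to $T_1$ yields (3.2). If $B_1$ has bounded domain, then $\{v_n\}$ is bounded. In that case $\|x_{n+1}-\bar x\|\le\alpha_1\|x_n-\bar x\|+O(1)$, so the run is bounded.

(a) The first bound follows from $\|v_n-T_1v_n\|\le\|u_n-v_n\|$ and $\|(I-T_2)Lv_n\|\le\|r_n\|+2\|L\|\|x_n-v_n\|$. For (3.3), write
$$x_{n+1}=v_n-\alpha_n\nabla\varphi(v_n)+\alpha_n(\nabla h(u_n)-\nabla h(v_n)),$$
expand the square, and use the convexity of $\varphi$.

(b) Otherwise there are indices $n_i$ with $\varphi(v_{n_i})<\varphi_*-\varepsilon-i\,d_{n_i}^2$. Then $d_{n_i}\to0$. By Lemma 2.1(d), a weak cluster point of $\{v_{n_i}\}$ lies in $\Gamma$. By weak lower semicontinuity its value is at most $\varphi_*-\varepsilon$, which is impossible.

(c) All weak cluster points lie in $\Gamma$ by Lemma 2.1(d), and $\limsup\varphi(x_n)\le\varphi_*$. Weak lower semicontinuity gives the claim. □

With the convention $\alpha_k=1$ for $k\le0$, our additional control condition is
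$$\text{(iii)}\qquad\limsup_{n\to\infty}\frac{\alpha_{\,n-M\lfloor1/\alpha_n\rfloor}}{\alpha_n}<\infty\quad\text{for every }M\in\mathbb N .$$
It holds for regularly varying sequences with $n\alpha_n\to\infty$, such as $(n+1)^{-p}$ with $0<p<1$. It fails whenever $\liminf n\alpha_n<\infty$.

The next proof compares the last iterate with an earlier one, a device used for subgradient methods by Shamir and Zhang [16].

**Theorem 3.5.** *Assume (A1)–(A6) and (iii). Every bounded run of Algorithm 3.1 with $\sup\gamma_n<\infty$ is minimizing. In particular, it converges weakly if $S$ is a singleton.*

*Proof.* Let $G_i=2\lambda(f_i+g_i-\min(f_i+g_i))\ge0$, so that $G_1(\bar x)=G_2(L\bar x)=0$. For $y\in H_2$, Lemma 2.2 gives
$$2\langle r_n,y-Lx_n\rangle\le-\|r_n\|^2+G_2(y)-G_2(T_2Lx_n).$$
For $w\in H_1$ we also have $2\langle r_n,Lw-y\rangle\le(1-b)\|r_n\|^2+\|Lw-y\|^2/(1-b)$. Combining these with (3.1) and Lemma 2.2 for $T_1$, we obtain
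$$\begin{aligned}\|v_n-w\|^2\le{}&\|x_n-w\|^2+G_1(w)-G_1(v_n)\\&+\gamma_n\Big(G_2(y)-G_2(T_2Lx_n)+\frac{\|Lw-y\|^2}{1-b}\Big).\end{aligned} \tag{3.4}$$
Set
$$D_n=d_n^2+G_1(v_n)+\gamma_nG_2(T_2Lx_n),\qquad\eta_n=\alpha_n\big[2(\varphi_*-\varphi(v_n))_++K(\alpha_n+d_n)\big].$$
Take $(w,y)=(\bar x,L\bar x)$ in (3.4), and average with (3.2) using the weights $\frac14$ and $\frac34$. By (3.3),
$$\|x_{j+1}-\bar x\|^2\le\|x_j-\bar x\|^2-\tfrac14D_j-2\alpha_jE_j+\eta_j. \tag{3.5}$$
Next take $(w,y)=(v_k,T_2Lx_k)$, for which $\|Lw-y\|=O(d_k)$. Since the stepsizes are bounded above and away from zero, there is $K'$ such that, for all $j,k$,
$$\|x_{j+1}-v_k\|^2\le\|x_j-v_k\|^2+K'D_k+2\alpha_jE_k+\eta_j. \tag{3.6}$$

Fix an integer $M\ge2$. Let $\ell=\lfloor1/\alpha_n\rfloor$ and $I_n=\{n-M\ell,\dots,n-1\}$. By (iii), $\max_{I_n}\alpha_j=O(\alpha_n)$. Hence $I_n\subset\mathbb N$ for large $n$, and $\sum_{I_n}\alpha_j=O(1)$. Since $\eta_j=O(\alpha_j)$, (3.5) shows that $\sum_{I_n}D_j=O(1)$.

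By Lemma 3.4(b) and $d_j\le\varepsilon+d_j^2/\varepsilon$,
$$\eta_j\le\alpha_j\big[(2+K)\varepsilon+K\alpha_j+(2K_\varepsilon+K/\varepsilon)D_j\big].$$
Sum over $I_n$, let $n\to\infty$, and then let $\varepsilon\to0$. This gives $\sum_{I_n}\eta_j\to0$. Therefore, for large $n$,
$$\sum_{j\in I_n}(D_j+\alpha_jE_j)\le K_0:=4\sup_j\|x_j-\bar x\|^2+1,$$
and $K_0$ does not depend on $M$.

As $\sum_{i=\ell}^{M\ell}1/i\ge\log M$, there is $k=n-i$ with $\ell\le i\le M\ell$ and
$$i\,(D_k+\alpha_kE_k)\le K_0/\log M .$$
Thus $d_k\to0$ as $n\to\infty$. Also $E_k\le2K_0/\log M$, because $i\alpha_k\ge\ell\alpha_n\ge\frac12$. Summing (3.6) over $k\le j<n$ and using $\alpha_j\le\alpha_k$, we get
$$\|x_n-v_k\|^2\le4d_k^2+K'iD_k+2i\alpha_kE_k+o(1)\le\frac{(4+K')K_0}{\log M}+o(1).$$
By Lemma 3.4(a), $\limsup\Theta(x_n)=O((\log M)^{-1/2})$. Letting $M\to\infty$ and applying Lemma 3.4(c) completes the proof. □

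Neither the bound on the stepsizes nor (iii) can be removed.

**Theorem 3.6.** *Fix parameters as in Algorithm 3.1, and suppose that $\sup c_n=\infty$ or that (iii) fails. Then there are an SFP in separable Hilbert spaces with $C$ bounded and $\|L\|\le2$, a convex quadratic $h$, and a point $x_1$ such that:*

- *$\|\nabla h(x)-\nabla h(y)\|<\|x-y\|$ for $x\ne y$, $S=\{0\}$ and $\varphi_*=0$;*
- *the run is bounded and has a subsequence converging strongly to $0$;*
- *the run has a nonzero weak cluster point, and $\limsup\varphi(x_n)\ge1$.*

In the construction, the viscosity term slowly loads a fresh coordinate $s_m$. The constraint $s_m\le t$ later transfers part of this load to a fixed coordinate $t$, faster than the objective can remove it. When $\sup c_n=\infty$, a second constraint keeps the stepsize small until the moment of transfer.

*Proof.* **Step 1: the data.** Put $\gamma_0=\min\{c_1,a/4\}$. There are two cases.

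- *Case I:* $\sup c_n=\infty$. Let $R=200$.
- *Case II:* $c=\sup c_n<\infty$, and (iii) fails for some $M$. Let $R=1600cM/\gamma_0$.

We will choose positive nonincreasing sequences $\{\varepsilon_j\}$ and $\{\delta_j\}$ with $R^2\sum_{j\ge1}\varepsilon_j\le1$ and $\sum_{j\ge1}\delta_j\le1$. Put $\varepsilon_0=\delta_0=1$.

Let $H_1=H_2=\mathbb R\oplus\ell^2\oplus\ell^2$. Write points of $H_1$ as $x=(t,s,w)$, with $s=(s_j)_{j\ge1}$ and $w=(w_j)_{j\ge0}$. Define
$$C=\{t\ge0,\ w=0\},\qquad Lx=\Big(w_0,\ \big(\sqrt{\delta_j}(s_j-t)\big)_{j\ge1},\ \big(\sqrt{\delta_j}s_j+w_j\big)_{j\ge1}\Big),$$
$$Q=\{(\xi_0,\xi,\xi'):\ \xi_0\le0,\ \xi_j\le0,\ \xi'_j\le\sqrt{\delta_j}R/2\ \text{ for all }j\},$$
$$h(x)=-t+w_0+\sum_j\big(\tfrac12(1-\varepsilon_j)s_j^2+R\varepsilon_js_j\big).$$
Then $\|L\|\le2$, so $\gamma_n\ge\gamma_0$, and $\nabla h$ has the stated property. Moreover,
$$\varphi(x)=t+\tfrac12t^2+\sum_j\varepsilon_j(\tfrac12s_j^2-Rs_j)+\tfrac12\|w\|^2-w_0 .$$
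On $\Gamma$ we have $t\ge0$, $w=0$ and $s_j\le t$. Hence $\varphi\ge\frac12t^2+\frac12\sum\varepsilon_js_j^2$ on $\Gamma$, and $S=\{0\}$.

Start from $t=0$, $s=0$, $w=(1,0,0,\dots)$. The $w$-part of $x_n$ is then $(\alpha_{n-1},0,0,\dots)$. Omitting the index $n$ from coordinates, put $y_j=(s_j-t)_+$ and $z_j=(s_j-R/2)_+$. Direct calculation gives
$$\begin{aligned}\|r_n\|^2&=\alpha_{n-1}^2+\sum\delta_j(y_j^2+z_j^2),\\ \|L^*r_n\|^2&=\alpha_{n-1}^2+\Big(\sum\delta_jy_j\Big)^2+\sum\delta_j^2(y_j+z_j)^2+\sum\delta_jz_j^2 .\end{aligned} \tag{3.7}$$
We have $v_n=(\hat t,\hat s,0)$, and $x_{n+1}$ has coordinates $t^+,s_j^+$, where
$$\begin{aligned}\hat t&=\Big(t+\gamma_n\sum\delta_jy_j\Big)_+,&t^+&=(1-\alpha_n)\hat t-\alpha_n,\\ \hat s_j&=s_j-\gamma_n\delta_j(y_j+z_j),&s_j^+&=\hat s_j+\alpha_n\varepsilon_j(R-\hat s_j).\end{aligned} \tag{3.8}$$
In particular, $t\ge-1$, $s_j\le R$ and $y_j\le2R$ at all times.

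Since $\|L^*r_n\|\ge\alpha_{n-1}>0$, each $x_n$ depends continuously on the nonnegative parameters $(\varepsilon_j),(\delta_j)\in\ell^1$. Let $\mathcal P_m$ be the problem with $\varepsilon_j=\delta_j=0$ for $j>m$. In $\mathcal P_m$ we still have $0\in S$, and $s_j=0$ along the run for $j>m$.

**Step 2: stability of $\mathcal P_m$.** Let $\alpha_n\le\frac12$. Since $\nabla h$ depends only on $s$, we have $x_{n+1}=v_n-\alpha_n\nabla\varphi(v_n)$. Write $\nabla\varphi(x)=\Lambda x+\nabla\varphi(0)$, where $\Lambda$ is diagonal, $0\le\Lambda\le I$ and $\|\nabla\varphi(0)\|^2\le3$. Note that
$$-\langle\nabla\varphi(0),v_n\rangle=R\sum\varepsilon_j\hat s_j-\hat t\le R\sum\varepsilon_jy_j.$$
Expanding the square and using (3.2), we get
$$\begin{aligned}\|x_{n+1}\|^2&\le\|v_n\|^2-\alpha_n\langle\Lambda v_n,v_n\rangle+2\alpha_nR\sum\varepsilon_jy_j+6\alpha_n^2,\\ \|v_n\|^2&\le\|x_n\|^2-\tfrac{\gamma_0}3\sum\delta_jy_j^2 .\end{aligned} \tag{3.9}$$
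Let $K_m=6+\sum_{j=1}^m6R^2\varepsilon_j^2/(\gamma_0\delta_j)$. Using $\langle\Lambda v_n,v_n\rangle\ge\varepsilon_m\|v_n\|^2$ and maximizing over each $y_j$ yields
$$\|x_{n+1}\|^2\le(1-\alpha_n\varepsilon_m)\|x_n\|^2+K_m\alpha_n^2.$$
By Lemma 2.3, the run of $\mathcal P_m$ converges strongly to $0$.

For $m\ge1$ we also need a bound independent of $\varepsilon_m$ and $\delta_m$. By (3.7), $\gamma_n\delta_m\le1$ for all $n$. Thus $\hat s_m\ge\min\{s_m,t\}-z_m$, and induction gives $|s_m|,|\hat s_m|\le R$. Hence $\langle\Lambda v_n,v_n\rangle\ge\varepsilon_{m-1}(\|v_n\|^2-R^2)$. Using $y_m\le2R$ in (3.9) and maximizing over $y_j$ for $j<m$, we obtain
$$\|x_{n+1}\|^2\le(1-\alpha_n\varepsilon_{m-1})\|x_n\|^2+5R^2\alpha_n\varepsilon_{m-1}+K_{m-1}\alpha_n^2.$$
Therefore the conditions
$$\alpha_N\le\tfrac12,\qquad K_{m-1}\alpha_N\le\varepsilon_{m-1},\qquad\|x_N\|\le2 \tag{3.10}$$
imply that $\|x_n\|^2\le6R^2$ for all $n\ge N$.

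**Step 3: an excursion in $\mathcal P_m$.** Fix $N$ and all parameters except $\delta=\delta_m$. Suppose that (3.10) holds for all small $\delta$. We claim that there are arbitrarily small $\delta>0$ for which the $t$-coordinate $t_n$ of $x_n$ exceeds $1$ for some $n\ge N$.

Write $\varepsilon=\varepsilon_m$. Let $\sigma_n$ and $F_n$ be the values of $s_m$ and $\gamma_n\delta y_m$ at time $n$. Suppose that $t_n\le1$ for all $n\ge N$. Then $z_j\le y_j$ at these times, and (3.8) gives
$$R-\sigma_{n+1}\le(1-\alpha_n\varepsilon)(R-\sigma_n)+2F_n,\qquad t_{n+1}\ge t_n+\tfrac12F_n-2\alpha_n. \tag{3.11}$$
For suitable $\delta$ we will find $n_*\ge N$ such that
$$\sigma_{n_*}>R/2,\quad\text{and}\quad F_n\ge8\alpha_n\ \text{ whenever }n\ge n_*\text{ and }\sigma_n\in[R/4,R/2]. \tag{3.12}$$

This leads to a contradiction. Indeed, (3.11) and $|t_n|\le1$ give $F_n\le6$, so $\sigma_n$ falls by at most $12$ in one step. Since $\sigma_n\to0$, there is a stretch of consecutive steps after $n_*$, each starting in $[R/4,R/2]$, over which $\sigma_n$ falls by at least $R/4-12\ge38$. Over this stretch $\sum F_n\ge19$. Hence $t_n$ rises by at least $\frac14\sum F_n>2$, which is impossible.

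*Proof of (3.12) in Case I.* Here all constants are independent of $\delta$ and $n$. If $\sigma_n\ge R/2+1$, then $z_m\ge1$, and (3.7) gives
$$\gamma_n\le\max\{1/\delta_{m-1},\,4R^2+1\}.$$
Thus $F_n\le K\delta$ at such times, for some constant $K$.

For $\delta=0$ we have $\sigma_n\to R$. By continuity, there is $N'\ge N$ with $\sigma_{N'}\ge R-1$ for all small $\delta$. Let $k$ be the first index with $\alpha_k\varepsilon<2K\delta$. Then $k\to\infty$ as $\delta\to0$, and (3.11) gives $\sigma_n\ge R-1$ for $N'\le n\le k$. Put $n_*=k+\lceil\delta^{-1/2}\rceil$. For small $\delta$, (3.11) also gives $\sigma_n\ge R-2$ for $k\le n\le n_*$.

For $j<m$ and $n\ge N$, (3.8) and the uniform bound of Step 2 yield
$$y_j^+\le(1-\gamma_0\delta_j)y_j+O(\alpha_n).$$
Since $\alpha_n=O(\delta)$ for $n\ge k$, it follows that $z_j\le y_j=O(\delta)$ for $j<m$ and $n\ge n_*$.

Now let $n\ge n_*$ and $\sigma_n\in[R/4,R/2]$. Then $z_m=0$ and $y_m\ge1$. By (3.7), $\|r_n\|^2\ge\delta$ and $\|L^*r_n\|^2\le K'\delta^2$ for some constant $K'$. Consequently,
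$$\frac{F_n}{\alpha_n}\ge\frac{\varepsilon}{2K}\min\Big\{c_k,\frac{a}{K'\delta}\Big\}.$$
The right side tends to infinity as $\delta\to0$, which proves (3.12).

*Proof of (3.12) in Case II.* Since (iii) fails, there are arbitrarily large $n_*$ such that, with $k=n_*-M\lfloor1/\alpha_{n_*}\rfloor$,
$$\varepsilon\alpha_k\ge\alpha_{n_*},\qquad\prod_{n=N}^{n_*-1}(1-\alpha_n\varepsilon)\le\tfrac1{20}.$$
Choose $\delta=\alpha_{n_*}/(40cM)$. We have $F_n\le2cR\delta$ and $R-\sigma_N\le2R$. Iterate the first inequality of (3.11), bounding the contributions of indices before $k$ by a geometric series. This gives
$$R-\sigma_{n_*}\le\frac R{10}+4cR\delta\Big(\frac{M}{\alpha_{n_*}}+\frac1{\varepsilon\alpha_k}\Big)\le\frac{3R}{10}.$$
If $n\ge n_*$ and $\sigma_n\ge R/4$, then $F_n\ge\gamma_0\delta R/5=8\alpha_{n_*}\ge8\alpha_n$. This proves (3.12), and hence the claim.

**Step 4: passage to the limit.** We use a gliding hump argument. Given $\mathcal P_m$, choose $N_m$ so large that its run satisfies
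$$\|x_{N_m}\|<2^{-m},\qquad\alpha_{N_m}\le\tfrac12,\qquad K_m\alpha_{N_m}\le\varepsilon_m.$$
For $m\ge1$, also take $N_m$ later than the excursion obtained from Step 3 with $N=N_{m-1}$.

By continuity, there is $\tau_m>0$ such that any further parameters with $\sum_{j>m}(\varepsilon_j+\delta_j)\le\tau_m$ change $x_1,\dots,x_{N_m}$ by less than $2^{-m}$. Choose $\varepsilon_{m+1}\le\varepsilon_m$, and then $\delta_{m+1}\le\delta_m$ by Step 3, so that
$$\varepsilon_{m+1}+\delta_{m+1}\le2^{-m-1}\min\{R^{-2},\tau_0,\dots,\tau_m\}.$$
Step 3 applies because this restriction ensures (3.10) for $\mathcal P_{m+1}$ at $N=N_m$.

On $[N_{m-1},N_m]$, the final run is within $2^{-m}$ of the run of $\mathcal P_m$. It is therefore bounded, $x_{N_m}\to0$, and $\limsup t_n\ge1$. Some weak cluster point thus has $t\ge1$. Moreover, $\varphi(x_n)\ge t_n+\frac12t_n^2-\frac12-\alpha_{n-1}$, so $\limsup\varphi(x_n)\ge1$.

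Finally, intersect $C$ with a closed ball about $0$ containing every $v_n$. This changes neither the run nor $S$. □

Theorems 3.5 and 3.6 give an exact criterion.

**Corollary 3.7.** *Fix parameters as in Algorithm 3.1. All bounded runs, for all data satisfying (A1)–(A6), are minimizing if and only if $\sup c_n<\infty$ and (iii) holds.*

We now drop (A6) and use a constant stepsize. The exponent $1/2$ below reflects the $O(n^{-1/2})$ rate of asymptotic regularity for averaged mappings; see [2], and [6] for perturbed iterations. We prove the estimate we need directly.

**Theorem 3.8.** *Assume (A1)–(A5). Let $\gamma_n\equiv\gamma\in(0,1/\|L\|^2)$ and $\alpha_n=(n+1)^{-p}$ with $0<p<1/2$. Then every bounded run satisfies $\|x_{n+1}-x_n\|=o(\alpha_n)$ and is minimizing.*

*Proof.* Write $x_{k+1}=\Psi_kx_k$, where
$$\Psi_k=\big(\alpha_k\nabla h+(1-\alpha_k)T_1\big)\circ\big(I-\gamma L^*(I-T_2)L\big).$$
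We consider only indices with $\alpha_k\le\frac12$. The two factors are then $\frac78$-averaged and $\frac34$-averaged, so $\Psi_k$ is $\frac{31}{32}$-averaged.

Put $\Delta_k=x_{k+1}-x_k$ and $\Delta_k'=\Psi_kx_{k+1}-\Psi_kx_k$. By boundedness, $\|\Delta_{k+1}-\Delta'_k\|\le K(\alpha_k-\alpha_{k+1})$ for some $K$. For fixed $n$ and $k\le n$, let $\omega_k=\|\Delta_k\|+K(\alpha_k-\alpha_n)$. By Lemma 2.1(a),
$$\omega_k-\omega_{k+1}\ge\|\Delta_k\|-\|\Delta'_k\|\ge0,\qquad\|\Delta_k-\Delta_k'\|^2\le62\,\omega_k(\omega_k-\omega_{k+1}).$$
For $0\le i<q$ and $k+q\le n$, the Cauchy–Schwarz inequality now gives
$$\|\Delta_{k+i}-\Delta_k\|\le\sqrt{62q\,\omega_k(\omega_k-\omega_{k+q})}+K(\alpha_k-\alpha_n).$$
Let $D>0$ bound the diameter of the run. Since $\|\sum_{i<q}\Delta_{k+i}\|\le D$, we obtain
$$\omega_k\le\frac Dq+\sqrt{62q\,\omega_k(\omega_k-\omega_{k+q})}+2K(\alpha_k-\alpha_n). \tag{3.13}$$

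Suppose that $\|\Delta_n\|\ge\eta\alpha_n$ for some $\eta>0$ and arbitrarily large $n$. Choose $r\in(2p,1)$ and $q=\lceil4D/(\eta\alpha_n)\rceil$. For $n-n^r\le k\le n-q$, we have $\omega_k\ge\eta\alpha_n$ and, uniformly, $\alpha_k-\alpha_n=o(\alpha_n)$. For large $n$, the first and last terms of (3.13) are therefore each at most $\omega_k/4$. Hence
$$\omega_{k+q}\le\Big(1-\frac1{248q}\Big)\omega_k.$$
Applying this $\lfloor n^r/q\rfloor$ times gives $\omega_n=O(\exp(-\kappa n^{r-2p}))$ for some $\kappa>0$. This contradicts $\omega_n\ge\eta\alpha_n$. Thus $\|\Delta_n\|=o(\alpha_n)$.

It follows from (3.2) and (3.3) that
$$\tfrac13d_n^2+2\alpha_n(\varphi(v_n)-\varphi_*)\le o(\alpha_n)+O\big(\alpha_n(\alpha_n+d_n)\big).$$
This gives first $d_n\to0$ and then $E_n\to0$. Hence $\Theta(x_n)\to0$, and Lemma 3.4(c) applies. □

**Theorem 3.9.** *Let $\alpha_n=(n+1)^{-p}$ with $1/2\le p<1$, and let $0<\gamma<1$. There are data satisfying (A1)–(A5), with*
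$$L=I,\quad A_1=0,\quad B_1=N_C\ \text{ for a bounded }C,\quad A_2\text{ linear},\quad B_2=0,$$
*and with $\varphi$ linear and $S=\{0\}$, such that the run with $x_1=0$ and $\gamma_n\equiv\gamma$ is bounded and has a nonzero weak cluster point.*

Since $L=I$, this is also a run of (1.2) with $\rho_n\equiv\gamma$. So (A6) cannot be omitted from Theorem 3.5. The construction uses averaged shifts, a standard source of slowly converging fixed point iterations. Here each shift carries a wave into a distant obstacle.

*Proof.* **Step 1: one wave.** Let $\theta=\gamma/8$. On $L^2(\mathbb R)$, let $\tau_y$ be translation by $y$, and let $\psi(y)=\sqrt{3/2}\,(1-|y|)_+$, a unit vector. The function $\Phi(y)=\langle\tau_y\psi,\psi\rangle$ takes values in $[0,1]$ and vanishes for $|y|\ge2$. It has a positive minimum $\Phi_0$ on $[-1,1]$.

Fix an integer $M\ge4/\theta$ so large that $\eta=e^{-\theta^2M^2/2}$ satisfies
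$$\eta\le\Phi_0/4,\qquad\tfrac14\Phi_0(1-p)(2\eta)^{p-1}(2M)^{-p}\ge2M+10. \tag{3.14}$$
For a large integer $W$, put $\kappa=1-W^{-3}$ and
$$U=\kappa\big((1-\theta)I+\theta\tau_{1/W}\big),\qquad e=\tau_{\theta W}\psi,$$
$$\Lambda=(1-p)(2\eta)^{p-1}W^p,\qquad q=\Lambda(U-I)\psi .$$
Then $U$ is $2\theta$-averaged, $\|U\|\le\kappa$ and $\|(U-I)\psi\|\le1/W$. In particular, $\|q\|=O(W^{p-1})$.

Let $\chi(k)=\langle U^k\psi,e\rangle$. If $X_k$ is binomial with parameters $(k,\theta)$, then
$$\chi(k)=\kappa^k\,\mathbb E\,\Phi(X_k/W-\theta W)\ge0.$$
Chebyshev's inequality gives $\chi(W^2)\ge\Phi_0/2$. For $1\le k\le n_0:=W^2-MW$, Hoeffding's inequality gives
$$\chi(k)\le\mathbb P(X_k-\theta k\ge\theta MW/2)\le\eta .$$
Let $n_1$ maximize $\chi$ on $\{1,\dots,W^2\}$. Then $n_1>n_0$. Since $p\ge\frac12$, for large $W$ we have
$$\sum_{n=n_0}^{n_1-1}\alpha_n\le\frac{MW}{\sqrt{n_0}}\le2M. \tag{3.15}$$

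Define $\xi_1=0$ and $\xi_{n+1}=U\xi_n+\alpha_nq$. With $\nu_j=\alpha_j-\alpha_{j+1}$, summation by parts gives
$$U\xi_n=\Lambda\sum_{j\ge1}\nu_j\big(U^n-U^{\max\{n-j,1\}}\big)\psi . \tag{3.16}$$
For $\zeta\ge1/W$,
$$\sum_j\nu_j\min\{\zeta,j/W\}\le\frac1W\sum_{k=1}^{\lceil\zeta W\rceil}\alpha_k\le\frac{(2\zeta)^{1-p}}{(1-p)W^p}.$$
Using this in (3.16), first with $\zeta=2$ and then with $\zeta=\eta$, we obtain
$$\|U\xi_n\|\le(2/\eta)^{1-p}\ \text{ for all }n,\qquad\langle U\xi_n,e\rangle\le1\ \text{ for }n\le n_0. \tag{3.17}$$
At $n=n_1$, every term in (3.16) has nonnegative inner product with $e$. Keeping the terms with $j\ge MW$ and using (3.14),
$$\langle U\xi_{n_1},e\rangle\ge\tfrac14\Phi_0\Lambda\alpha_{MW}\ge2M+10. \tag{3.18}$$

**Step 2: the data.** Let $U_m,e_m,q_m$ correspond to integers $W_m\to\infty$, to be chosen below with $\|q_m\|\le2^{-m}$. On $H_1=H_2=\mathbb R\oplus\bigoplus_mL^2(\mathbb R)$, define
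$$C=\{(t,s):\ t\ge0,\ \langle s_m,e_m\rangle\le t+1\text{ for all }m\},$$
$$A_2(t,s)=\gamma^{-1}\big(0,(s_m-U_ms_m)_m\big),\qquad\varphi(t,s)=t-\sum_m\langle q_m,s_m\rangle .$$
The operator $A_2$ is $2$-ism, and we take $\lambda=1$. The gradient of $h=\frac12\|\cdot\|^2-\varphi$ is an isometry. We have $\Gamma=\{(t,0):t\ge0\}$ and $S=\{0\}$.

Write $x_n=(t_n,(s_{m,n})_m)$. Then $u_n=(t_n,(U_ms_{m,n})_m)$. The optimality conditions for the projection give $P_Cu_n=(t_n',(U_ms_{m,n}-\mu_{m,n}e_m)_m)$, where
$$\mu_{m,n}=(\langle U_ms_{m,n},e_m\rangle-t_n'-1)_+,$$
$$\max\Big\{0,\ t_n+\sum_m\mu_{m,n}\Big\}\le t'_n\le\max\Big\{t_n,\ \sup_m\|s_{m,n}\|\Big\}.$$
Hence
$$t_{n+1}=\alpha_n(t_n-1)+(1-\alpha_n)t_n',\qquad s_{m,n+1}=U_ms_{m,n}-(1-\alpha_n)\mu_{m,n}e_m+\alpha_nq_m. \tag{3.19}$$
By induction, $t_{n+1}\ge-\alpha_n/(1-\alpha_1)$. In particular, $t_n\ge-1$ for large $n$.

**Step 3: boundedness.** Fix $m$ and omit this index. By (3.17), $s_n=\xi_n$ for $n\le n_0$. In this range $\|s_n\|$ is bounded independently of $W$, and also $\|s_n\|\le n\|q\|$.

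For later times, put $\xi'_{n_0}=0$ and $\xi'_{n+1}=U\xi'_n+\alpha_nq$. Summation by parts gives $\|\xi'_n\|\le2\Lambda\alpha_{n_0}=O(W^{-p})$. For large $W$, if $\mu_n>0$, then
$$\langle Us_n,e\rangle-\mu_n=t'_n+1\ge1\ge\langle U\xi'_n,e\rangle.$$
So subtracting $(1-\alpha_n)\mu_ne$ from $Us_n$ does not increase its distance from $U\xi'_n$. Therefore
$$\|s_{n+1}-\xi'_{n+1}\|\le\kappa\|s_n-\xi'_n\|\qquad(n\ge n_0).$$

These estimates hold regardless of the other blocks. We can thus choose the $W_m$ successively so that all $\|s_{m,n}\|$ have a common bound, and $\|s_{m,n}\|\le2^{-m}$ outside pairwise disjoint finite time intervals. The $s$-part of the run is then bounded. So is $\{t_n\}$, by (3.19) and the upper bound on $t_n'$.

**Step 4: the collision.** Fix a large $m$, again omit it, and put $G=\sum_{n=n_0}^{n_1-1}(1-\alpha_n)\mu_n+\mu_{n_1}$. By (3.19), $\|s_{n_1}-\xi_{n_1}\|\le G-\mu_{n_1}$. Together with (3.18), this gives
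$$t'_{n_1}\ge\langle Us_{n_1},e\rangle-\mu_{n_1}-1\ge2M+9-G.$$
On the other hand, $t_{n+1}\ge t_n-\alpha_n+(1-\alpha_n)\mu_n$. By (3.15),
$$t'_{n_1}\ge t_{n_1}+\mu_{n_1}\ge-1-2M+G.$$
Adding the two bounds gives $t'_{n_1}\ge4$, so $t_{n_1+1}\ge1$ by (3.19).

This happens for every large $m$, so some weak cluster point has $t\ge1$. As before, we may intersect $C$ with a large ball without changing the run. □

**Corollary 3.10.** *Let $\alpha_n=(n+1)^{-p}$ with $0<p\le1$. All bounded runs, for all data satisfying (A1)–(A5) and all constant stepsizes $\gamma\in(0,1/\|L\|^2)$, are minimizing if and only if $p<1/2$.*

*Proof.* Theorems 3.8 and 3.9 cover $p<1$. For $p=1$, condition (iii) fails. Apply Theorem 3.6 with $c_n\equiv a/4$. Since $\|L\|\le2$, the stepsize is constantly $a/4<1/\|L\|^2$. □

## 4. Applications

We specialize the results to the three problems treated in [18]. Throughout this section, $\nabla h$ is nonexpansive, $\Gamma\ne\emptyset$, and (A3) and (A4) hold.

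### 4.1. Split variational inequality problem

Let $A_i$ be $\beta$-ism and $B_i=N_{C_i}$, where $C_1,C_2$ are closed and convex and $C_1$ is bounded. Then (1.3) has a solution by weak compactness, and every run is bounded by Lemma 3.4.

**Theorem 4.1.** *Let $\alpha_n=(n+1)^{-p}$ with $0<p\le1$. All runs with a constant stepsize $\gamma\in(0,1/\|L\|^2)$ on all such problems are minimizing if and only if $p<1/2$.*

*Proof.* Both counterexamples used in Corollary 3.10 belong to this class. □

### 4.2. Split minimization problem

Suppose in addition that $A_i=\nabla f_i$ with $f_i$ convex. Then $\Gamma$ consists of the points $x\in\arg\min_{C_1}f_1$ with $Lx\in\arg\min_{C_2}f_2$.

**Theorem 4.2.** *All runs of Algorithm 3.1 on all such problems are minimizing if and only if $\sup c_n<\infty$ and (iii) holds.*

*Proof.* Assumption (A6) holds, and the example of Theorem 3.6 is of this form with $f_1=f_2=0$. □

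For instance, take $c_n\equiv1$ and $\alpha_n=(n+1)^{-2/3}$. If $\varphi$ is strictly convex, the iterates converge weakly to its minimizer over $\Gamma$, with no knowledge of $\|L\|$ and no error bound.

### 4.3. Split common fixed point problem

Let $V_1,V_2$ be nonexpansive, $A_i=I-V_i$, $B_i=0$ and $0<\lambda<\frac12$. Then $\Gamma=\{x:V_1x=x,\ V_2Lx=Lx\}$.

**Theorem 4.3.** *Suppose that (1.3) has a solution. Every bounded run with a constant stepsize $\gamma\in(0,1/\|L\|^2)$ and $\alpha_n=(n+1)^{-p}$, $0<p<1/2$, is minimizing and satisfies $\|x_{n+1}-x_n\|=o(\alpha_n)$.*

*Proof.* Each $A_i$ is $\frac12$-ism, so Theorem 3.8 applies. □

## 5. Concluding remarks

The contraction hypothesis in [18] cannot be weakened even to $\|\nabla h(x)-\nabla h(y)\|<\|x-y\|$ for $x\neq y$. Under that condition, algorithm (1.2) can lose weak convergence for every nonincreasing viscosity sequence satisfying (i) and (ii). For subdifferential operators, Corollary 3.7 identifies exactly which nondecreasing caps and nonincreasing viscosity sequences make all bounded runs minimizing. For general monotone operators with a constant stepsize, the critical exponent drops from $1$ to $1/2$.

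We have not treated nonmonotone sequences $\{\alpha_n\}$. Nor have we decided whether Theorem 3.8 remains true for bounded self-adaptive stepsizes.
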